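\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\leqa}{\stackrel{+}{\le}}
\newcommand{\geqa}{\stackrel{+}{\ge}}
\newcommand{\equa}{\stackrel{+}{=}}
\newcommand{\leqm}{\stackrel{\times}{\le}}
\newcommand{\geqm}{\stackrel{\times}{\ge}}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\KM}{K\!M}
\newcommand{\ks}[2]{K_*(#1|#2*)}
\newcommand{\ko}[2]{K_\circ(#1|#2*)}

\begin{document}
\title{\bf Optimal Complexity Bounds\\ on the Future Loss of Solomonoff's Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov, Hutter and Schmidhuber bounded the future loss of Solomonoff's
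predictor, after a past $x$ in a computable environment $\mu$, by a
conditional complexity $\ks{\mu}{x}$ plus a term that depends on the
randomness deficiency of $x$. We reduce both terms. The first becomes the
complexity of $\mu$ relative to the least helpful infinite prolongation of
$x$, which can be constant when $\ks{\mu}{x}$ is almost $K(\mu)$. The second
becomes an absolute constant for deterministic $\mu$, and an absolute constant
in expectation for every $\mu$, uniformly in time. On computable families of
pairwise singular environments, the new first term is optimal, and we
determine the least bound in a class that contains the earlier ones.
\end{abstract}

\section{Introduction}

A sequence is drawn from an unknown computable measure $\mu$ and has to be
predicted symbol by symbol. Solomonoff's predictor $M$ does this with a total
excess log-loss of at most $K(\mu)+O(1)$ bits, where $K$ is prefix
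complexity~\cite{Sol}. Once a past $x$ has been seen, the remaining loss should
depend only on the part of $\mu$ that $x$ has not revealed. Chernov, Hutter
and Schmidhuber made this precise. Their main theorem~\cite[Thm.~7]{CHS},
first presented in~\cite{CH}, states that
\begin{equation}\label{eq:chs}
 \log\frac{\mu(y|x)}{M(y|x)}\;\leqa\;\ks{\mu}{x}+K(\lceil d_\mu(x)\rceil)
\end{equation}
for every future $y$. Here $d_\mu(x)=\log(M(x)/\mu(x))$ is the randomness
deficiency, and $K_*$ is a conditional complexity whose programs cannot see
where $x$ ends. The last term cannot be deleted. Even on deterministic
environments it is unbounded.

\paradot{What's new}
Theorem~\ref{thm:main} replaces each term of~\eqref{eq:chs} by one that is
never larger, up to a constant.
\begin{itemize}
\item $K_*$ is replaced by $K_\circ$, the least co-enumerable function that is
monotone in the condition and satisfies Kraft's inequality. There are $\mu$
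and $x$ for which the new bound is $O(1)$ while~\eqref{eq:chs} is at least
$K(\mu)-O(\log K(\mu))$ (Lemma~\ref{lem:gap}).
\item The deficiency is replaced by an \emph{excess deficiency}, whose tail
bound does not depend on $\mu$. With probability $1-\delta$ the second term is
$O(\log\log(4/\delta))$ at all times simultaneously. For deterministic $\mu$,
and in expectation, it disappears (Corollary~\ref{cor:main}).
\end{itemize}
We then show how little room is left. On every computable family of pairwise
singular environments, no smaller co-enumerable function bounds the loss
in place of $K_\circ$ (Theorem~\ref{thm:lead}). On the same families, the
sharpest form of our bound is the least of all ``regular'' bounds, a class
that includes~\eqref{eq:chs} (Theorem~\ref{thm:least}). Finally, it was
expected in~\cite{CHS} that $K_*$ drops to an absolute constant along most
sequences. This fails, and it fails already for the worst-case loss itself
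(Lemma~\ref{lem:never}).

\paradot{Related work}
We know of no earlier improvement of~\eqref{eq:chs}. Recent work applies the
length-based bound of~\cite{CHS} to prompting~\cite{Hou}, or treats the
different problem of predicting selected bits~\cite{BK}.

The function $K_\circ$ is the ``encoding-free'' complexity proposed
in~\cite[Sec.~6]{CHS}, where it was conjectured to equal $K_*$ and no loss
bound was proved for it. Andreev, Posobin and Shen~\cite{APS}, building on the
stopping time complexity of Vovk and Pavlovic~\cite{VP}, separated the
corresponding variants of plain complexity. We take from them the device of
maximizing over oracles, and Lemma~\ref{lem:gap} carries their separations
over to environments. Our function $g_\mu$ is G\'acs's formula for
deficiency~\cite{Gacs}, extended to finite strings as in~\cite{BGHRS}, with
the code of $\mu$ moved inside the complexity. For a fixed $\mu$, with
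constants depending on $\mu$, Lemma~\ref{lem:g} is essentially known from
those papers. The excess deficiency is modelled on the relation between
optimality and randomness deficiency in algorithmic statistics~\cite{VS}.

\paradot{Contents}
Sections~\ref{sec:not} and~\ref{sec:setup} fix notation and recall the known
bounds. Section~\ref{sec:new} states the new bound and
Section~\ref{sec:opt} its optimality. Section~\ref{sec:prop} studies $K_\circ$
and $g_\mu$. The theorems are proved in Sections~\ref{sec:proof}
and~\ref{sec:proofopt}, and Section~\ref{sec:disc} concludes.

\section{Notation \& Definitions}\label{sec:not}

Our notation is close to that of~\cite{CHS}. The standard facts listed here
can be found in~\cite{SUV}.

\paradot{Strings and sequences}
The alphabet $\X$ is finite, and it is $\{0,1\}$ in all examples. The length
of a string $x$ is $\ell(x)$, and $\epsilon$ is the empty string. Two strings
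are \emph{comparable} if one is a prefix of the other. $\Gamma_x$ is the set
of infinite sequences that prolong $x$, and
$\Gamma(S)=\bigcup_{x\in S}\Gamma_x$.

\paradot{Asymptotics and enumerability}
Logarithms are binary. The signs $\leqa$ and $\leqm$ denote inequality up to
an additive and a multiplicative constant. These constants never depend on
$\mu$, $x$ or $y$. A real function is \emph{enumerable} if it is computably
approximable from below, and \emph{co-enumerable} if it is so from above.

\paradot{Semimeasures}
A semimeasure is a function $\nu\ge0$ on $\X^*$ with $\nu(\epsilon)\le1$ and
$\sum_{b\in\X}\nu(xb)\le\nu(x)$. If equality holds throughout, $\nu$ is a
measure, and we identify it with a probability measure on $\X^\infty$. We put
$\nu(y|x)=\nu(xy)/\nu(x)$. For $S\subseteq\X^*$, let $\nu[S]$ be the sum of
$\nu$ over the prefix-minimal elements of $S$. Then
\begin{equation}\label{eq:anti}
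 \sum_{u\in P}\nu(u)\le\nu[S]
 \quad\text{if $P$ is prefix free and each $u\in P$ has a prefix in $S$.}
\end{equation}
In particular $\nu[S]$ is monotone in $S$. For a measure,
$\nu[S]=\nu(\Gamma(S))$.

Solomonoff's $M(x)$ is the probability that a universal monotone machine, run
on random bits, prints a prolongation of $x$. It dominates each enumerable
semimeasure up to a constant factor. Stopping the machine after $s$ steps
gives computable rational-valued semimeasures $M_s$ that increase to $M$. We
put $\KM=-\log M$ and fix a measure $\hat M\ge M$, for instance the
normalization of $M$.

\paradot{Codes}
Let $(\mu^T)_{T\in\mathbb N}$ be a standard enumeration of the enumerable
semimeasures. A computable measure is a measure of the form $\mu=\mu^T$, and
$T$ is then a \emph{code} of $\mu$. Inside a complexity, $\mu$ stands for a
code, the same one throughout a formula. Our upper bounds hold for every
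choice of code. Following the proof of~\eqref{eq:chs}, we use
\[
 \bar\mu^T(x):=1-\sum_{v\in\X^{\ell(x)},\,v\ne x}\mu^T(v).
\]
This function is co-enumerable and at least $\mu^T$, with equality if $\mu^T$
is a measure.

For comparable $u$ and $z$, put $\mu^T_u(z):=\mu^T(v)/\bar\mu^T(u)$, where $v$
is the longer of the two and $0/0=0$. For other $z$ put $\mu^T_u(z):=0$. This
is an enumerable semimeasure whose index is computable from $T$ and $u$. If
$\mu^T$ is a measure and $\mu^T(u)>0$, it is $\mu^T$ conditioned on
$\Gamma_u$.

\paradot{Prefix complexity}
$K(a|b)$ is conditional prefix complexity, and $K^\omega(a)$ is prefix
complexity with oracle $\omega\in\X^\infty$. We use Kraft's inequality,
symmetry of information $K(a,b)\equa K(a)+K(b|a,K(a))$, and the coding
theorem: if $q\ge0$ is enumerable and $\sum_aq(a)<\infty$, then
$K(a)\leqa-\log q(a)$. The coding theorem holds for $K^\omega$ with a constant
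independent of $\omega$, provided that one oracle algorithm enumerates
$q^\omega$ for all $\omega$ and the sums are uniformly bounded. It also
implies that $M(z)\leqm2^{-K(z)}$ on any decidable prefix-free set.

\section{Setup}\label{sec:setup}

\paradot{Future loss}
Throughout, $\mu$ is a computable measure and $\mu(x)>0$. (For $\mu(x)=0$ the
bound~\eqref{eq:chs} is infinite.) The quantity to be bounded is
\[
 R(\mu,x):=\sup_y\log\frac{\mu(y|x)}{M(y|x)}
 =d_\mu(x)-\inf_y d_\mu(xy).
\]
Let $\mathbf P$ and $\E$ refer to a sequence $\omega$ drawn from $\mu$. The
expected future log-loss satisfies
\[
 D_{l+1:\infty}(\omega_{1:l}):=\lim_{n\to\infty}
 \E\Big[\ln\frac{\mu(\omega_{l+1:n}|\omega_{1:l})}
 {M(\omega_{l+1:n}|\omega_{1:l})}\,\Big|\,\omega_{1:l}\Big]
 \le R(\mu,\omega_{1:l})\ln2 .
\]
It bounds in turn the expected sum of future squared errors, Hellinger
distances and squared Bayes regrets~\cite[Sec.~3]{CHS}.

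\paradot{Complexity monotone in the condition}
A twice prefix machine reads a program $p$ and a condition $u$ from two tapes
without end markers. We write $U(p,u)=a$ if it halts with output $a$ after
reading exactly $p$ and $u$. So for a fixed $p$, the value $U(p,u)$ is defined
for at most one prefix $u$ of any sequence. For an optimal such machine,
\[
 \ks{a}{x}:=\min\{\ell(p):U(p,u)=a\text{ for some prefix $u$ of }x\}.
\]
More generally, call a partial computable function $E(p,x)$ a
\emph{description mode} if each defined value persists when $p$ or $x$ is
prolonged, and put $C_E(a|x):=\min\{\ell(p):E(p,x)=a\}$. The complexity $K_*$
has this form. So does the variant based on ``$K_*$-correct sets'', for which
the proof in~\cite{CHS} also gives~\eqref{eq:chs}.

\paradot{Known bounds}
Besides~\eqref{eq:chs}, two further bounds appear
in~\cite[Thm.~1 and Sec.~8]{CHS}:
\begin{align}
 R(\mu,x)&\leqa K(\mu|x)+K(\ell(x)),\label{eq:len}\\
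 R(\mu,x)&\leqa K(\mu)+d_\mu(x).\label{eq:bayes}
\end{align}
The right side of~\eqref{eq:bayes} is minus the logarithm of the posterior
weight of $\mu$.

\section{Sharper Posterior Bounds}\label{sec:new}

The deficiency $d_\mu(x)$ mixes two effects. It rises when $x$ is atypical for
$\mu$, and it falls when $x$ reveals information about $\mu$. The
bound~\eqref{eq:chs} charges for both. We cancel the second effect by adding
the revealed information back.

\begin{definition}
The \emph{complexity of $a$ given any prolongation of $x$}, the \emph{excess
deficiency} and the \emph{secured deficiency} are
\begin{align*}
 \ko{a}{x}&:=\max_{\omega\in\Gamma_x}K^\omega(a),\\
 e_\mu(x)&:=\max\big\{0,\ \lceil d_\mu(x)\rceil+K(\mu)-\ko{\mu}{x}\big\},\\
 g_\mu(x)&:=\inf_{\omega\in\Gamma_x}\ \sup_{n\ge0}
 \big\{-\log\mu(\omega_{1:n})-K(\mu,\omega_{1:n})\big\}.
\end{align*}
\end{definition}

The maximum exists because $K^\omega(a)\leqa K(a)$ uniformly in $\omega$. We
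will see that, up to a constant, no future can push the deficiency below
$g_\mu(x)$.

\begin{theorem}\label{thm:main}
For every computable measure $\mu$ and every $x$ with $\mu(x)>0$,
\begin{align}
 R(\mu,x)&\;\leqa\;d_\mu(x)-g_\mu(x)\label{eq:A}\\
 &\;\leqa\;\ko{\mu}{x}
   +K\big(e_\mu(x)\,\big|\,\mu,K(\mu),\ko{\mu}{x}\big)\label{eq:B}\\
 &\;\leqa\;\ks{\mu}{x}+K(\lceil d_\mu(x)\rceil).\label{eq:C}
\end{align}
The last inequality holds for each of the two terms separately.
\end{theorem}

The advantage of $e_\mu$ over $d_\mu$ is that it is small however complex
$\mu$ may be.

\begin{lemma}\label{lem:e}
There is a constant $c$ such that for every computable measure $\mu$, every
$x$ with $\mu(x)>0$, and every integer $n\ge0$,
\[
 e_\mu(x)\le c+1-\log\mu(x)
 \qquad\text{and}\qquad
 \mathbf P\big[\sup\nolimits_l e_\mu(\omega_{1:l})>n\big]\le2^{c-n}.
\]
\end{lemma}

Both statements are proved in Section~\ref{sec:proof}.

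\begin{corollary}\label{cor:main}
For every computable measure $\mu$ the following hold.
\begin{enumerate}
\item[(i)] If $\mu(x)\ge\frac12$, in particular if $\mu$ is deterministic,
then $R(\mu,x)\leqa\ko{\mu}{x}$.
\item[(ii)] $R(\mu,x)\leqa\ko{\mu,x}{x}\leqa K(\mu|x)+K(\ell(x))$.
\item[(iii)] For every $n\ge1$, with probability at least $1-2^{-n}$, all $l$
satisfy
\[
 R(\mu,\omega_{1:l})\leqa\ko{\mu}{\omega_{1:l}}
 +\max_{0\le i\le n}K(i|\mu,K(\mu)).
\]
\item[(iv)]
$\E\sup_l\,[R(\mu,\omega_{1:l})-\ko{\mu}{\omega_{1:l}}]\leqa0$. Hence,
uniformly in $l$,
\[
 \E[D_{l+1:\infty}(\omega_{1:l})]\leqa\E[\ko{\mu}{\omega_{1:l}}]\ln2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $e_\mu(x)\le c+2$.

(ii) Let $T$ be the code of $\mu$. Apply (i) to $\mu^T_x$. This measure gives
$x$ probability $1$, has the same conditional probabilities after $x$ as
$\mu$, and has a code computable from $T$ and $x$. For the second inequality,
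an oracle program can decode $\ell(x)$, read $x$ off the oracle, and then run
a program for $T$ given $x$.

(iii) With the stated probability, $e_\mu(\omega_{1:l})\le n+c$ for all $l$.
Shifting a number by at most $c$ changes its conditional complexity by $O(1)$.

(iv) The second term of~\eqref{eq:B} is at most
$\sup_le_\mu(\omega_{1:l})+O(1)$, and this supremum has expectation at most
$\sum_{n\ge0}2^{c-n}$.
\end{proof}

So Theorem~\ref{thm:main} implies~\eqref{eq:chs} and~\eqref{eq:len}. It also
implies~\eqref{eq:bayes}, since the term $n=0$ in the definition gives
$g_\mu(x)\geqa-K(\mu)$.

\paradot{Examples}
The example given for~\eqref{eq:chs} in~\cite{CHS} is the sequence
$(0^n1)^\infty$ with past $x=0^n1$, where that bound equals $K(K(n))$. Any
prolongation of $x$ reveals $n$, so Corollary~\ref{cor:main}(i) gives $O(1)$.

Next let $\mu$ print $0^n1$ and then toss a fair coin, and take the atypical
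past $x=0^n10^n$. For the natural code of $\mu$ we have
$K(\mu)\equa\KM(x)\equa K(n)$ and $\ko{\mu}{x}\equa0$. Thus
$d_\mu(x)\equa n-K(n)$ and $e_\mu(x)\equa n$. The code determines $n$,
so~\eqref{eq:B} is $O(1)$. All three earlier bounds tend to infinity. Up to
constants, \eqref{eq:chs} is at least $K(n)-K(K(n))$, \eqref{eq:len} is
$K(n)$, and~\eqref{eq:bayes} is $n$.

The gain in the first term can be almost all of $K(\mu)$.

\begin{lemma}\label{lem:gap}
Let $n\ge1$. For each item below there are a deterministic $\mu$, a code $T$
of $\mu$, and a string $x$ with $\mu(x)=1$ that satisfy it.
\begin{enumerate}
\item[(i)] $\ko{T}{x}\equa0$ and $K(T)\leqa n+K(n)$, but $\ks{T'}{x}\ge n$
for every code $T'$ of $\mu$.
\item[(ii)] For a description mode $E$ fixed in advance, $\ko{T}{x}\leqa n$,
but $C_E(T'|x)\ge2n$ for every code $T'$ of $\mu$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:prop}. By (ii), the new bound can gain a
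factor of two over every variant of~\eqref{eq:chs} that is based on a
description mode.

\section{Limits of Improvement}\label{sec:opt}

\paradot{The bound is attained}
There are environments in which the loss equals the full sum of the two terms
of~\eqref{eq:B}.

\begin{lemma}\label{lem:tight}
For $a\in\mathbb N$, let $\mu$ give probability $2^{-i-1}$ to the sequence
$0^i10^a1^\infty$ for each $i\ge0$, and use a code computed from $a$. Then,
uniformly in $a$ and $i$, the loss $R(\mu,0^i)$ and the bound~\eqref{eq:B}
both equal $\ko{\mu}{0^i}+K(i|\mu,K(\mu))+O(1)$.
\end{lemma}

\begin{proof}
Since $0^\infty$ is computable, $M(0^i)\geqm1$ and
$\ko{\mu}{0^i}\equa K(\mu)$. Hence $e_\mu(0^i)\equa i$, and~\eqref{eq:B} has
the stated value. By symmetry of information this value is $K(a,i)+O(1)$.
Now take $y=10^a1$, so that $\mu(y|0^i)=\frac12$. The strings $0^i10^a1$ form
a decidable prefix-free set, so $M(0^iy)\leqm2^{-K(a,i)}$. Thus
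$R(\mu,0^i)\geqa K(a,i)$.
\end{proof}

Here the past $0^{n-1}$ has probability greater than $2^{-n}$. So the last
term of Corollary~\ref{cor:main}(iii) is exact for these environments, up to
an additive constant.

\paradot{Optimality at every past}
A bound that is attained on some pasts might still be improvable on others.
The next two theorems compare bounds at every past.

\begin{definition}
A \emph{singular family} is a computable sequence of codes $T_i$ of pairwise
singular measures $\mu_i$. A \emph{regular bound} for it is a co-enumerable
function $F(i,x,d)\in\mathbb R\cup\{\infty\}$, with $d\in\mathbb Z$, such that
\[
 R(\mu_i,x)\leqa F(i,x,\lceil d_{\mu_i}(x)\rceil)
 \qquad\text{and}\qquad
 F(i,x,d+j)\leqa F(i,x,d)+j
\]
whenever $\mu_i(x)>0$ and $j\ge0$.
\end{definition}

Bernoulli measures with distinct rational parameters form a singular family.
So does any uniformly computable list of distinct deterministic sequences. The
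second condition on $F$ says that the bound grows with slope at most one in
the deficiency. The bounds \eqref{eq:chs}, \eqref{eq:len}
and~\eqref{eq:bayes} are all regular. In the definition and in the next two
theorems, constants may depend on the family and on the competing bound, but
not on $i$ or $x$.

\begin{theorem}\label{thm:least}
On every singular family, \eqref{eq:A} is the least regular bound. That is, it
is regular, and every regular bound $F$ satisfies
\[
 d_{\mu_i}(x)-g_{\mu_i}(x)\leqa F(i,x,\lceil d_{\mu_i}(x)\rceil)
 \qquad\text{whenever }\mu_i(x)>0 .
\]
\end{theorem}

\begin{theorem}\label{thm:lead}
Consider a singular family, a co-enumerable function $F(i,x)$, and a
computable function $\varphi:\mathbb N\to\mathbb N$. Suppose that
\[
 R(\mu_i,x)\le F(i,x)+\varphi(\lfloor\KM(x)\rfloor)
 \qquad\text{whenever }\mu_i(x)>0 .
\]
Then $\ko{\mu_i}{x}\leqa F(i,x)$ whenever $\mu_i(x)>0$.
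\end{theorem}

For deterministic environments, $\lfloor\KM(x)\rfloor=-\lceil d_\mu(x)\rceil$.
On deterministic singular families, therefore, $K_\circ$ is exactly the least
co-enumerable function that can replace $K_*$ in~\eqref{eq:chs}. This stays
true if the deficiency term is deleted, and also if it is enlarged to any
computable function of the deficiency.

\paradot{Long pasts}
In~\cite[Sec.~8]{CHS} it is suggested that $\ks{\mu}{\omega_{1:l}}$ eventually
falls below a constant independent of $\mu$, for most $\omega$. No upper bound
on $R$ has this property.

\begin{lemma}\label{lem:never}
For every $k\ge1$ there is a computable measure $\mu$ that gives $0^\infty$
probability at least $1-2^{-k}$ and has $R(\mu,0^l)\ge k$ for all $l$.
Consequently $\ks{\mu}{0^l}\geqa\ko{\mu}{0^l}\geqa k$ for all $l$ and all
codes of $\mu$.
\end{lemma}

\begin{proof}
We use a construction of Solovay (see~\cite{BD}). Put
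$\beta(s)=2^{-\ell(p)}$ if $s$ encodes a pair $(p,t)$ such that the universal
prefix machine halts on the program $p$ in exactly $t$ steps. Otherwise put
$\beta(s)=0$. Then $\beta$ is computable and $\sum_s\beta(s)\le1$. If $p$ is a
shortest program for its output, then $\ell(p)\leqa K(s)$. Also
$M(0^s1)\leqm2^{-K(s)}$ and $M(0^l)\geqm1$. So there is an integer $c'$ such
that infinitely many $s$ satisfy
\[
 M(0^s1)/M(0^l)\le2^{c'}\beta(s)\qquad\text{for all }l .
\]
Choose $s_0$ with $2^{k+c'}\sum_{s\ge s_0}\beta(s)\le2^{-k}$. Let $\mu$ give
mass $2^{k+c'}\beta(s)$ to $0^s1^\infty$ for each $s\ge s_0$, and the rest to
$0^\infty$. It is computable, because $\mu(0^l)$ is $1$ minus a finite sum.
Given $l$, take one of the above $s$ with $s\ge\max\{l,s_0\}$. The future
$y=0^{s-l}1$ then has $\mu(y|0^l)\ge2^kM(y|0^l)$. The last assertion follows
from Corollary~\ref{cor:main}(i) and the termwise inequality~\eqref{eq:C}.
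\end{proof}

\section{Properties of the Complexity and the Deficiency}\label{sec:prop}

The first lemma identifies $K_\circ$ with the encoding-free complexity
of~\cite{CHS}.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] $\ko{a}{x}$ is co-enumerable, does not increase when $x$ is
prolonged, and satisfies $\sum_a2^{-\ko{a}{x}}\le1$.
\item[(ii)] If $f(a,x)\ge0$ is enumerable and $\sum_a\sup_lf(a,\omega_{1:l})$
is bounded uniformly in $\omega$, then $\ko{a}{x}\leqa-\log f(a,x)$.
\item[(iii)] $\ko{a}{x}\leqa C_E(a|x)$ for every description mode $E$. In
particular $\ko{a}{x}\leqa\ks{a}{x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\ko{a}{x}\le k$ iff the effectively open set
$\{\omega:K^\omega(a)\le k\}$ covers $\Gamma_x$. By compactness this is seen
at a finite stage, as in~\cite[Thm.~6]{APS}. The other two properties are
immediate from the definition.

(ii) Apply the coding theorem with oracle to
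$q^\omega(a)=\sup_lf(a,\omega_{1:l})$.

(iii) For fixed $x$, programs for different $a$ are incomparable, so
$\sum_a2^{-C_E(a|x)}\le1$. Each term is nondecreasing along a sequence, so
(ii) applies to $f=2^{-C_E}$.
\end{proof}

The second lemma bounds $g_\mu$ from above and below. Part (ii) follows the
proof of G\'acs's formula in~\cite[Thm.~2.22]{BGHRS}. It allows indices of
semimeasures that are not measures, which we need because codes of measures
cannot be enumerated.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(i)] $g_\mu(x)\leqa d_\mu(xy)$ whenever $\mu(xy)>0$.
\item[(ii)] Let $S_i\subseteq\X^*$ be enumerable sets, $r_i\ge0$ enumerable
reals, and $T_i$ computable indices, all uniformly in $i$. Suppose that
\[
 \sum_ir_i\,\mu^{T_i}[S_i]<\infty .
\]
Then $g_\mu(x)\geqa\log r_i$ whenever $x\in S_i$ and $\mu$ is a measure with
code $T_i$. The constant does not depend on $i$ or $x$.
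\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum $\sum_{T,u}2^{-K(T,u)}\mu^T_u$ is an enumerable semimeasure. Keep
only the terms in which $T$ is the code of $\mu$. For $z=xy$ this gives
\begin{equation}\label{eq:int}
 M(z)\geqm\sum_u2^{-K(T,u)}\mu^T_u(z)
 =\int_{\Gamma_z}\sum_{n\ge0}
   \frac{2^{-K(T,\omega_{1:n})}}{\mu(\omega_{1:n})}\,d\mu(\omega)
 \ge2^{g_\mu(x)}\mu(z).
\end{equation}

(ii) We enumerate a prefix-free set $P_i$ as follows. When a string $v$
appears in $S_i$, take $n$ at least as large as $\ell(v)$ and as all lengths
in $P_i$ so far. Add to $P_i$ those prolongations of $v$ of length $n$ that
have no prefix in $P_i$. Then $\Gamma(P_i)=\Gamma(S_i)$, and each element of
$P_i$ has a prefix in $S_i$. The function
\[
 q(T,u):=\mu^T(u)\sum_{i:\;T_i=T,\;u\in P_i}r_i
\]
is enumerable, and its sum is finite by~\eqref{eq:anti}. Hence
$K(T,u)\leqa-\log q(T,u)$.

Now let $x\in S_i$ and $\omega\in\Gamma_x$. Some prefix $u$ of $\omega$ lies
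in $P_i$. Then $-\log\mu(u)-K(T_i,u)\geqa\log r_i$, where the left side is
$+\infty$ if $\mu(u)=0$.
\end{proof}

We now prove the two separations. They are versions of Theorems~8 and~9
of~\cite{APS}, and the strategy in (i) is the one used there. The additional
requirements here are that the described object is a sequence passing through
the condition, and that all its codes are defeated at once.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Say that $T$ \emph{favours} $z$ if $\mu^T(z)>\frac12$. This relation is
enumerable, and no $T$ favours two incomparable strings. Let $T_w$ be a code,
computed from $w$, of the measure concentrated on $w0^\infty$.

For each $n$ we run an effective procedure that \emph{marks} some
prolongations $v$ of $1^n0$ with strings $w$. Suppose that along any sequence
it uses at most $N_n$ different marks, with $N_n$ computable. Put
$f(T_w,v)=1/N_n$ if the $n$-th procedure marks $v$ with $w$, and $f=0$
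elsewhere. A sequence prolongs $1^n0$ for at most one $n$. So
Lemma~\ref{lem:K}(ii) gives $\ko{T_w}{v}\leqa\log N_n$ for every mark.

\medskip
(i) Let $N=2^n$. Call the $N-1$ programs of length less than $n$
\emph{short}. The procedure works in rounds. Each round has a root $w$, and
the first root is $1^n0$. For $m=N,N-1,\dots,1$, mark $w0^m$ with $w$. Then
wait for a short $p$ and a prefix $u$ of $w0^m$ such that $U(p,u)$ favours
$w0^N$. If $u=w0^m$, pass to the next $m$. Otherwise end the round and start a
new one with root $w0^{m-1}1$.

A program halts on at most one prefix of $w0^N$. So the first case occurs at
most $N-1$ times in a round, and the values of $m$ are never exhausted. A
program that ends a round halts on a prefix of all later roots. Its output
favours a string incomparable with those roots, so it is never found again.
Hence at most $N-1$ rounds end, and the procedure waits forever at some
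$x=w0^m$.

Let $\mu$ be concentrated on $w0^\infty$. Every code $T'$ of $\mu$ favours
$w0^N$, so $\ks{T'}{x}\ge n$. Strings marked in different rounds are
incomparable, so we may take $N_n=1$. Finally, $w$ is computable from $n$ and
the number of the last round, so $K(T_w)\leqa n+K(n)$.

\medskip
(ii) Let $h=2^n$. Now call the $h^2-1$ programs of length less than $2n$
short. Say that $p$ \emph{serves $w$ at $v$} if $E(p,v)$ is defined and
favours $w0$. This persists when $v$ is prolonged.

A \emph{tournament} with root $r$ is played on a tree with $h$ levels. The
children of a node are its prolongations by $h^2$ bits. Leaves have level $1$
and $r$ has level $h$. Starting from the leaves, we give each node $v$ of level
$t$ a \emph{winner} $w(v)$, which is a leaf prolonging $v$, and a set $Q(v)$
of $t$ short programs that serve $w(v)$ at $w(v)$.

For a leaf put $w(v)=v$ and $Q=\emptyset$. An inner node has more children
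than there are sets of short programs, so two of its children $v'\ne v''$ have
$Q(v')=Q(v'')$. Call this set $Q$ and put $w(v)=w(v')$. In both cases mark $v$
with $w(v)$, wait for a short $p$ that serves $w(v)$ at $v$, and put
$Q(v)=Q\cup\{p\}$. At an inner node $p\notin Q$, since otherwise $p$ would
serve both $w(v')$ and $w(v'')$ at $w(v'')$. So $|Q(v)|=t$.

We play $h$ tournaments in turn. The first has root $1^n0$. If the root of the
$j$-th gets the winner $w_j$, the next has root $w_j1$. Suppose that all of
them finish. Then at $w_h$ each of $w_1,\dots,w_h$ is served by $h$ short
programs. The strings $w_j0$ are pairwise incomparable, so these $h^2$
programs are distinct, which is impossible. Hence the procedure waits forever
at some node $x$ with mark $w$. For $\mu$ concentrated on $w0^\infty$, every
code $T'$ then has $C_E(T'|x)\ge2n$.

It remains to count the marks along a sequence. The last tournament whose root
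lies on it contributes at most $h$. In each earlier tournament the sequence
passes through $w_j$, and all nodes on the way carry the mark $w_j$. So we may
take $N_n=2h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Inequality~\eqref{eq:A} is Lemma~\ref{lem:g}(i). In~\eqref{eq:C}, the first
terms compare by Lemma~\ref{lem:K}(iii). The second terms compare because
$e_\mu(x)$ is computable from $\lceil d_\mu(x)\rceil$, $K(\mu)$ and
$\ko{\mu}{x}$. It remains to prove~\eqref{eq:B} and Lemma~\ref{lem:e}.

The proof of~\eqref{eq:chs} extends an argument of An.~Muchnik and Shen. It
reserves mass for the pasts of deficiency above $d$, and it pays $K(d)$ to sum
over all $d$. We keep this scheme, but count the levels from the value that is
typical for the environment. That value involves $K(\mu)$, which is not
computable. So we try every upper bound $j$ on $K(\mu)$, and stop a trial when
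it has used more than about $2^{-j}$ of mass. The same cut-off appears in the
Levin--G\'acs proof of symmetry of information. The correct trial is never
stopped, by an averaging argument in the style of Levin's conservation
inequalities~\cite{Levin}.

For $T,k\ge0$ put
\[
 L_{T,k}:=\{x:\ko{T}{x}\le k\},\qquad
 \sigma(T):=\sum_{k\ge0}2^{-k}M[L_{T,k}].
\]
The sets $L_{T,k}$ are uniformly enumerable. Let $L^s_{T,k}$ be the finite
part enumerated by stage $s$, taken to be empty for $k>s$, and put
\[
 \sigma_s(T):=\sum_{k\ge0}2^{-k}M_s[L^s_{T,k}].
\]
This is a computable rational number. By~\eqref{eq:anti}, each term is
nondecreasing in $s$ and tends to the corresponding term of $\sigma(T)$. So
$\sigma$ is enumerable.

\begin{claim}\label{cl:sigma}
There is an integer $c\ge0$ with $\sigma(T)\le2^{c-K(T)}$ for all $T$.
\end{claim}

Call a stage $s$ \emph{$(T,j)$-admissible} if $\sigma_s(T)\le2^{c-j}$. This is
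decidable. For integers $T,j,k\ge0$ and $e\ge1$, let $S_{T,j,k,e}$ be the set
of all $x$ such that, at some $(T,j)$-admissible stage $s$,
\begin{equation}\label{eq:S}
 x\in L^s_{T,k}\qquad\text{and}\qquad M_s(x)>2^{e+k-j-1}\,\bar\mu^T(x).
\end{equation}
Put
\[
 r_{T,j,k,e}:=
 \begin{cases}
 2^{\,e-j-K(e|T,j,k)}&\text{if }j\ge K(T),\\
 0&\text{otherwise.}
 \end{cases}
\]
Since $\bar\mu^T$ and $K$ are co-enumerable, these sets and numbers are
uniformly enumerable.

\begin{claim}\label{cl:sum}
$\sum_{T,j,k,e}r_{T,j,k,e}\;\mu^T[S_{T,j,k,e}]\le2^{c+2}$.
\end{claim}

Now let $\mu$ be a measure with code $T$, and let $\mu(x)>0$. Put $j=K(T)$,
$k=\ko{T}{x}$ and $e=e_\mu(x)$.

If $e=0$, then $d_\mu(x)\le k-j$. Since $g_\mu(x)\geqa-j$, we get
$d_\mu(x)-g_\mu(x)\leqa k$.

If $e\ge1$, then $e+k-j-1=\lceil d_\mu(x)\rceil-1<d_\mu(x)$. Also
$\bar\mu^T=\mu$, so~\eqref{eq:S} holds for all large $s$. By
Claim~\ref{cl:sigma} every stage is $(T,j)$-admissible, so $x\in S_{T,j,k,e}$.
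Claim~\ref{cl:sum} lets us apply Lemma~\ref{lem:g}(ii) with the quadruples
$(T,j,k,e)$ as indices. It gives
\[
 g_\mu(x)\geqa e-j-K(e|T,j,k)=\lceil d_\mu(x)\rceil-k-K(e|T,j,k).
\]
In both cases~\eqref{eq:B} follows. This proves the theorem, given the two
claims.

\begin{proof}[Proof of Claim~\ref{cl:sigma}]
We have $M[L_{T,k}]\le\hat M(\Gamma(L_{T,k}))$. Every
$\omega\in\Gamma(L_{T,k})$ satisfies $K^\omega(T)\le k$. Hence
\[
 \sum_T\sigma(T)\le\int\sum_T\sum_{k\ge K^\omega(T)}2^{-k}\,d\hat M(\omega)
 =2\int\sum_T2^{-K^\omega(T)}\,d\hat M(\omega)\le2 .
\]
Now apply the coding theorem to $\sigma$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:sum}]
Fix $T$ and $j\ge K(T)$. Let $b_k$ be the supremum of $M_s[L^s_{T,k}]$ over
the $(T,j)$-admissible stages, or $0$ if there are none. All these quantities
are nondecreasing in $s$, so
\begin{equation}\label{eq:b}
 \sum_k2^{-k}b_k\le2^{c-j}.
\end{equation}
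Let $A$ be a finite prefix-free subset of $S_{T,j,k,e}$. Each element of $A$
satisfies~\eqref{eq:S} at some admissible stage, and the latest of these
stages, $s$, works for all of them. Using $\mu^T\le\bar\mu^T$
and~\eqref{eq:anti}, we get
\[
 2^{e+k-j-1}\sum_{x\in A}\mu^T(x)\le\sum_{x\in A}M_s(x)
 \le M_s[L^s_{T,k}]\le b_k .
\]
Taking the supremum over $A$ gives
\[
 r_{T,j,k,e}\;\mu^T[S_{T,j,k,e}]\le2\cdot2^{-K(e|T,j,k)}\cdot2^{-k}b_k .
\]
Sum over $e$ by Kraft's inequality and over $k$ by~\eqref{eq:b}. The result is
at most $2^{c+1-j}$. The sum over $j\ge K(T)$ is then at most $2^{c+2-K(T)}$,
and Kraft's inequality in $T$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:e}]
Let $T$ be the code of $\mu$, and take $c$ from Claim~\ref{cl:sigma}. For
$k=\ko{T}{x}$ we have $M(x)\le M[L_{T,k}]\le2^{c+k-K(T)}$. So
$d_\mu(x)+K(T)-k\le c-\log\mu(x)$, which gives the first statement.

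For the second, let $V_k$ be the set of $x$ with $\mu(x)>0$, $\ko{T}{x}=k$ and
$e_\mu(x)>n$. On $V_k$ we have $d_\mu(x)>n+k-K(T)$, that is,
$\mu(x)<2^{K(T)-k-n}M(x)$. Since $V_k\subseteq L_{T,k}$, the probability in
question is at most
\[
 \sum_k\mu[V_k]\le\sum_k2^{K(T)-k-n}M[L_{T,k}]
 =2^{K(T)-n}\sigma(T)\le2^{c-n}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:least} and~\ref{thm:lead}}
\label{sec:proofopt}

A bound on the loss says that $M$ has set aside a certain mass for $\mu_i$.
Singular environments cannot share this mass, so the amounts add up to at most
one. Formally, pairwise singularity of countably many measures gives disjoint
Borel sets $B_i$ with $\mu_i(B_i)=1$. We also use the following observation.

\begin{claim}\label{cl:borel}
If $M(z)\ge\gamma\mu(z)$ for all $z$ that have a prefix in $S$, then
$\hat M(B)\ge\gamma\mu(B)$ for all Borel sets $B\subseteq\Gamma(S)$.
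\end{claim}

\begin{proof}
An open subset of $\Gamma(S)$ is a disjoint union of sets $\Gamma_z$ with such
$z$, so the inequality holds for it. Outer regularity of $\hat M$ extends it
to Borel sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:least}]
For rational $t$, we have $g_{\mu_i}(x)>t$ iff, for some rational $t'>t$, the
sets $\Gamma_u$ with $2^{-K(T_i,u)}>2^{t'}\mu_i(u)$ cover $\Gamma_x$. By
compactness this condition is enumerable. So the function that equals
$d-g_{\mu_i}(x)$ when $\mu_i(x)>0$, and $\infty$ otherwise, is co-enumerable.
By~\eqref{eq:A} it is a regular bound.

Let $F$ be any regular bound. For $b\in\mathbb Z$, let $S_{i,b}$ be the set of
all $x$ with $\mu_i(x)>0$ such that, for some integer $d$,
\[
 M(x)>2^{d-1}\mu_i(x)\qquad\text{and}\qquad F(i,x,d)<d-b .
\]
These sets are uniformly enumerable and decrease as $b$ grows. Let
$x\in S_{i,b}$ with witness $d$, and put $d^*=\lceil d_{\mu_i}(x)\rceil$. Then
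$d\le d^*$, so regularity gives
\[
 R(\mu_i,x)\leqa F(i,x,d^*)\leqa F(i,x,d)+d^*-d<d^*-b .
\]
Hence there is a constant $\gamma>0$ such that $M(z)\ge\gamma2^b\mu_i(z)$ for
all $z$ with a prefix in $S_{i,b}$. In particular $\mu_i[S_{i,b}]\to0$ as
$b\to\infty$.

The sets $A_{i,b}:=(B_i\cap\Gamma(S_{i,b}))\setminus\Gamma(S_{i,b+1})$ are
pairwise disjoint, and $\mu_i[S_{i,b}]=\sum_{b'\ge b}\mu_i(A_{i,b'})$. By
Claim~\ref{cl:borel},
\[
 \sum_{i,b}2^b\mu_i[S_{i,b}]=2\sum_{i,b}2^b\mu_i(A_{i,b})
 \le\frac2\gamma\sum_{i,b}\hat M(A_{i,b})\le\frac2\gamma .
\]
Lemma~\ref{lem:g}(ii) now gives $g_{\mu_i}(x)\geqa b$ on $S_{i,b}$.

Finally, let $\mu_i(x)>0$ and let $F(i,x,d^*)$ be finite. The witness $d^*$
puts $x$ in $S_{i,b}$ for the largest integer $b<d^*-F(i,x,d^*)$. Thus
$g_{\mu_i}(x)\geqa d_{\mu_i}(x)-F(i,x,d^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lead}]
We may assume that $\varphi$ is nondecreasing. Put $f(T_i,x)=2^{-F(i,x)}$ if
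$\mu_i(x)>0$, and $f=0$ on all other pairs. This function is enumerable. By
Lemma~\ref{lem:K}(ii) it suffices to bound $\sum_i\sup_lf(T_i,\omega_{1:l})$
uniformly in $\omega$.

Suppose that there is no such bound. Then, given $n$, an exhaustive search
finds a string $z$, a finite set $I$ of indices, and prefixes $x^i$ of $z$
with $\mu_i(x^i)>0$, such that
\[
 \sum_{i\in I}f(T_i,x^i)>2^{n+\varphi(n)}.
\]
Since $z$ is computed from $n$, we have $\KM(z)\leqa K(n)$. Fix $n$ so large
that $\KM(z)\le n$. Then $\KM(x^i)\le n$ for all $i\in I$, and the hypothesis
gives
\[
 M(x^iy)\ge2^{-n-\varphi(n)}f(T_i,x^i)\,\frac{\mu_i(x^iy)}{\mu_i(x^i)}
 \qquad\text{for all }y .
\]
Claim~\ref{cl:borel}, applied to $B_i\cap\Gamma_{x^i}$, yields
$\hat M(B_i)\ge2^{-n-\varphi(n)}f(T_i,x^i)$. So the disjoint sets $B_i$ have
total $\hat M$-measure greater than $1$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

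\paradot{Conclusion}
Solomonoff's bound $K(\mu)$ has the posterior counterpart $\ko{\mu}{x}$. It
holds up to an absolute constant for deterministic environments, and on
average for all computable ones. An individual past costs an extra term only
to the extent that its excess deficiency is large. Lemma~\ref{lem:gap} shows
that the definitions of $K_*$ proposed in~\cite{CHS} are not all equivalent,
and Theorem~\ref{thm:main} shows that the smallest of them bounds the loss.

\paradot{Scope of the optimality results}
Theorems~\ref{thm:least} and~\ref{thm:lead} compare effective bounds. They do
not say that $R$ equals either bound at every past. Some hypothesis that keeps
the environments apart is also necessary. If the $T_i$ are distinct codes of
one measure, then $R(\mu_i,\epsilon)$ is constant, whereas the last two steps
of~\eqref{eq:int} give
$2^{g_{\mu_i}(\epsilon)}\le\sum_u2^{-K(T_i,u)}\to0$.

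\paradot{Open problems}
We do not know whether every computable family of environments, singular or
not, has a least regular bound. Also, Lemma~\ref{lem:never} concerns the worst
future, while the expected loss $D_{l+1:\infty}$ tends to zero almost surely.
A complexity bound that captures this decay must therefore treat the
expectation directly.

\end{document}
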